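\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs,enumitem,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}
\numberwithin{table}{section}
\DeclarePairedDelimiter\ip{\langle}{\rangle}
\DeclarePairedDelimiter\norm{\lVert}{\rVert}
\newcommand{\R}{\mathbf R}
\newcommand{\T}{\mathbf T}
\newcommand{\Z}{\mathbf Z}
\newcommand{\E}{\mathbf E}
\newcommand{\Pb}{\mathbf P}
\newcommand{\e}{\mathrm e}
\newcommand{\cL}{\mathcal L}
\newcommand{\cA}{\mathcal A}
\newcommand{\cS}{\mathcal S}
\newcommand{\cK}{\mathcal K}
\newcommand{\cR}{\mathcal R}
\newcommand{\Nd}{N^{\rm det}}
\newcommand{\Nr}{N^{\rm ran}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\title{The cost of computing the mobility of Langevin dynamics\\ at low friction}
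\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many force evaluations are needed to compute the mobility of Langevin dynamics as the friction $\gamma$ tends to $0$. For potentials with $s$ bounded derivatives in dimension $d\geq3$, the best deterministic method needs of order $\gamma^{-d/s}$ evaluations. We construct a randomized estimator, based on a control variate for the force, which needs only $\gamma^{-\alpha}$ evaluations, with $\alpha=\min\{2d/(d+2s-2),\,2s/(2s-1)\}$. Nothing is assumed about the Hamiltonian flow. No algorithm can lower this exponent by more than $3/s$, and the order $\gamma^{-\alpha}$ is exactly optimal for a class that includes gyroscopic forces. Thus hybrid methods improve on direct simulation by a power of $\gamma$ in moderate dimension, while above dimension about $2s$ no variance reduction technique can do much better than direct simulation. Sampling the Gibbs measure takes a bounded number of evaluations throughout.
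\end{abstract}

\section{Introduction}
This paper gives upper and lower bounds on the cost of computing a transport coefficient in the underdamped limit. The lower bounds apply to all algorithms.

\paragraph{Mathematical framework and objective.}
Let $\T=\R/\Z$ and $\gamma\in(0,1]$. We consider the dynamics
\begin{equation}\label{eq:sde}
dq_t=p_t\,dt,\qquad dp_t=\bigl(-\nabla V(q_t)+B(q_t)p_t\bigr)\,dt-\gamma p_t\,dt+\sqrt{2\gamma}\,dW_t,
\end{equation}
with periodic positions, a smooth potential $V$, and a smooth field $B$ of antisymmetric matrices. The main case is $B=0$. For every $B$, the probability measure $\mu\propto\e^{-H}$ with $H=V(q)+|p|^2/2$ is invariant. Scalar products and norms are those of $L^2(\mu)$. With $\cL$ the generator of~\eqref{eq:sde}, the mobility and its normalized version are
\[
\rho=\ip{p_1,-\cL^{-1}p_1}=\int_0^{+\infty}\E\bigl[p_1(0)p_1(t)\bigr]\,dt,\qquad m=\gamma\rho\in(0,1].
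\]
A free particle has $m=1$. The task is to compute $m$ to within a given $\varepsilon\in(0,1)$.

An \emph{evaluation} returns $V$, $\nabla V$ and $B$ at one point. Points may be chosen adaptively, and all other operations are free. This models simulations in which forces dominate the cost, such as \emph{ab initio} molecular dynamics. Fix integers $d\geq1$, $s\geq2$ and a radius $R>0$. We use two classes of systems:
\begin{itemize}[leftmargin=*]
\item $\mathcal V$ consists of the potentials on $\T^d$ with $\norm V_{C^s}\leq R$, and $B=0$;
\item $\mathcal G$ consists of the pairs $(V,B)$ on $\T^2\times\T^d$ which depend only on the last $d$ coordinates and satisfy $\norm V_{C^s}\leq R$ and $\norm B_{C^{s-1}}\leq R$.
\end{itemize}
For either class, $\Nd$ is the least number of evaluations with which a deterministic algorithm has error at most $\varepsilon$ on every system of the class. The number $\Nr$ is defined in the same way for randomized algorithms, which must succeed with probability at least $3/4$.

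\paragraph{Motivation and earlier work.}
The dynamics relaxes on the time scale $1/\gamma$, so Green--Kubo and Einstein estimators take at least of order $1/\gamma$ steps. Pavliotis, Stoltz and Vaes~\cite{PSV} reduce their variance with approximate solutions of a Poisson equation. Pavliotis, Spacek, Stoltz and Vaes~\cite{PSSV} add an adjoint control variate and construct the approximate solutions with neural networks; see also the review~\cite{review}. Three points raised in~\cite{PSSV} motivate our work. Its authors observe that the mobility at low friction is hard to compute even when $\mu$ is easy to sample. They argue heuristically that deterministic, hybrid and probabilistic methods are best in low, moderate and high dimension respectively. Finally, they propose to extend their approach to the limit $\gamma\to0$ for nonseparable potentials.

Optimal randomized rates are known for integration~\cite{Bak}, initial value problems~\cite{HM}, elliptic equations~\cite{Hei}, homogenized coefficients of random media~\cite{Mou}, and the pathwise approximation of Langevin dynamics~\cite{CLW}. These results concern the dependence on the accuracy. We know of no earlier lower bound in $\gamma$ for the mobility, and of no estimator proved to use $o(1/\gamma)$ evaluations for general nonseparable potentials.

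\paragraph{Main results.}
Define
\[
\alpha=\min\Bigl\{\frac{2d}{d+2s-2},\ \frac{2s}{2s-1}\Bigr\},\qquad
\underline\alpha=\min\Bigl\{\frac{2(d-3)}{d+2s-3},\ \frac{2s-2}{2s-1}\Bigr\}.
\]
In the next two statements $\gamma$ is small enough, and $c,C>0$ do not depend on $\gamma$.

\begin{theorem}[Potential forces]\label{thm:pot}
For every $d\geq3$ and $s\geq2$ there are $R_0,\varepsilon_0>0$ such that, for $R\geq R_0$ and $\varepsilon\leq\varepsilon_0$,
\[
c\,\gamma^{-d/s}\leq\Nd(\mathcal V)\leq C\gamma^{-d/s},\qquad
\frac{c\,\gamma^{-\underline\alpha}}{|\log\gamma|^{2d}}\leq\Nr(\mathcal V)\leq C\gamma^{-\alpha}.
\]
The upper bounds hold for all $d\geq 1$, $R$ and $\varepsilon$.
\end{theorem}

A direct computation gives $\alpha-\underline\alpha\leq3/s$ for all $d\geq3$. The gap closes for the second class.

\begin{theorem}[Gyroscopic forces]\label{thm:gyro}
For all $d\geq1$, $s\geq2$, $R>0$ and $\varepsilon\leq1/10$,
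\[
c\,\gamma^{-d/(s-1)}\leq\Nd(\mathcal G)\leq C\gamma^{-d/(s-1)},\qquad
c\,\gamma^{-\alpha}\leq\Nr(\mathcal G)\leq C\gamma^{-\alpha}.
\]
\end{theorem}

Table~\ref{tab} lists the methods behind the upper bounds. For potentials, every deterministic method loses to the hybrid one as soon as $d\geq3$. The hybrid method uses $o(1/\gamma)$ evaluations when $d<2s-2$. For $d\geq2s+1$, every algorithm needs $\gamma^{-1+1/(2s-1)}$ evaluations up to logarithms. This includes neural control variates, for which each training point costs an evaluation. In the class $\mathcal G$ the transition is exactly at $d=2s$.

\begin{table}[htb]
\centering\footnotesize
\caption{Three methods on the class $\mathcal V$, and the dimensions in which each is the cheapest of the three.}\label{tab}
\begin{tabular}{llcc}
\toprule
\textbf{Method}&\textbf{Where the force is evaluated}&\textbf{Exponent of $1/\gamma$}&\textbf{Dimension}\\
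\midrule
Deterministic&on a fine grid&$d/s$&$d\leq2$\\
Hybrid&on a coarse grid and at random times&$2d/(d+2s-2)$&$2\leq d\leq2s$\\
Probabilistic&only near the trajectories&$2s/(2s-1)$&$d\geq2s$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Our contributions.}
The proofs rest on the following results.
\begin{itemize}[leftmargin=*]
\item The map $V\mapsto m$ is Lipschitz for the \emph{uniform} norm, with a constant of order $1/\gamma$. An approximate potential therefore needs energy errors $o(\gamma)$, while its force errors may be much larger.
\item A force error $\delta\gg\gamma$ can be corrected with $O(\delta^2/\gamma^2)$ random kicks per relaxation time, even if the flow is chaotic.
\item There is a potential in dimension $3$ whose normalized mobility changes by a fixed amount under a smooth perturbation of size $\gamma$. We hide this perturbation in a random potential, and control the dynamics in that potential up to times of order $1/\gamma$.
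\end{itemize}

\paragraph{Plan of the paper.}
Section~\ref{sec:poisson} contains estimates on Poisson equations, which give the upper bounds in Section~\ref{sec:upper}. The lower bounds are proved in Section~\ref{sec:gyro} for $\mathcal G$ and in Section~\ref{sec:pot} for $\mathcal V$. Open questions are listed in Section~\ref{sec:end}, and the estimate on random potentials is proved in Appendix~\ref{app}.

\section{Poisson equations at low friction}\label{sec:poisson}
We first prove bounds which are uniform in $\gamma$, and then a stability estimate. Write $\cL=\cA+\gamma\cS$, where
\[
\cA=p\cdot\nabla_q+(-\nabla V+Bp)\cdot\nabla_p,\qquad\cS=\Delta_p-p\cdot\nabla_p.
\]
Then $\cL^*=-\cA+\gamma\cS$ and $\cA H=0$. Set $\norm\phi_1^2=\norm\phi^2+\norm{\nabla_p\phi}^2$, and recall the Gaussian inequality $\norm{p\phi}\leq C\norm\phi_1$.

Let $\chi_n=\chi(H/n)$, where $\chi\in C_{\rm c}^\infty(\R;[0,1])$ equals $1$ near $0$. Then $\cA\chi_n=0$ and $\norm{\nabla_p\chi_n}_\infty\to0$. A solution $\phi\in L^2(\mu)$ of $\cL\phi=\phi$ or $\cL^*\phi=\phi$ is smooth by H\"ormander's theorem. Testing with $\chi_n^2\phi$ gives $\norm{\chi_n\phi}^2\leq\gamma\norm{\phi\nabla_p\chi_n}^2$, so $\phi=0$. As in~\cite{HN}, it follows that $C_{\rm c}^\infty$ is a core for $\cL$ and $\cL^*$, and that the domain of $\cL$ is $\{\phi\in L^2:\cL\phi\in L^2\}$. On this domain,
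\begin{equation}\label{eq:energy}
\ip{\phi,-\cL\phi}=\gamma\norm{\nabla_p\phi}^2.
\end{equation}

\subsection{Uniform estimates}
For $\lambda\in[0,1]$ we consider
\begin{equation}\label{eq:poisson}
(\lambda\gamma-\cL)u_\lambda=\gamma p_1,\qquad\ip{u_\lambda,1}=0,\qquad m_\lambda=\ip{p_1,u_\lambda}.
\end{equation}
We write $u=u_0$, so that $m=m_0$, and $u^*$ for its analogue with $\cL^*$. If $\lambda>0$, the process is stationary, and $T$ is an independent exponential time of rate $\lambda\gamma$, then
\begin{equation}\label{eq:GK}
m_\lambda=\lambda^{-1}\E\bigl[p_1(0)p_1(T)\bigr].
\end{equation}

\begin{lemma}[Bounds in the momenta]\label{lem:p}
Problem~\eqref{eq:poisson} has a unique solution, and
\[
\norm{\nabla_pu_\lambda}\leq1,\qquad\norm{u_\lambda}+\norm[\big]{|p|^2\nabla_pu_\lambda}\leq C,\qquad|m-m_\lambda|\leq\lambda\norm{u^*}\norm{u_\lambda}.
\]
The constant depends only on the dimension and on bounds for $\norm V_{C^2}$ and $\norm B_\infty$. The first two bounds also hold for $u^*$.
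\end{lemma}

\begin{proof}
Let first $\lambda>0$. By~\eqref{eq:energy}, $\norm{\nabla_pu_\lambda}^2\leq\ip{p_1,u_\lambda}=\ip{1,\partial_{p_1}u_\lambda}$, which gives the first bound.

The $L^2$ bound is a standard hypocoercive argument~\cite{DMS,AAMN}. Let $\bar u(q)$ be the Gaussian average of $u_\lambda$ in $p$, so that $\norm{u_\lambda-\bar u}\leq1$. Set $\phi=\e^Vp\cdot\nabla\Delta^{-1}(\e^{-V}\bar u)$. Then $\norm\phi+\norm{\cA\phi}\leq C\norm{\bar u}$, and the Gaussian average of $\cA\phi$ is $\bar u$. Testing~\eqref{eq:poisson} with $\phi$ gives
\[
\norm{\bar u}^2=\gamma\ip{p_1,\phi}-\ip{u_\lambda-\bar u,(1+\lambda)\gamma\phi+\cA\phi}\leq C\norm{\bar u}.
\]

Next let $\bar H=1+H-\min V$ and $w=\bar H^2/(1+\bar H/n)^2$. As a function of $\bar H$, the weight satisfies $0\leq w'\leq2\bar H$ and $w''\leq w'/\bar H$. Hence $\cS w\leq w'(C-|p|^2)\leq C$, uniformly in $n$. Testing with $wu_\lambda$, which is justified by the core property, gives
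\[
\int w|\nabla_pu_\lambda|^2\,d\mu\leq\ip{wp_1,u_\lambda}+\frac12\int u_\lambda^2\,\cS w\,d\mu\leq C,
\]
and we let $n\to\infty$.

A weak limit as $\lambda\to0$ solves the problem for $\lambda=0$. This solution is unique, since $\cL\phi=0$ forces $\nabla_p\phi=0$ and then $\nabla_q\phi=0$. Finally, pairing $-\cL(u-u_\lambda)=\lambda\gamma u_\lambda$ with $u^*$ gives $m-m_\lambda=\lambda\ip{u^*,u_\lambda}$.
\end{proof}

The noise does not act on positions, but derivatives in $q$ are bounded too. Estimates of this type were obtained in dimension one by Hairer and Pavliotis~\cite{HP}.

\begin{lemma}[Bound in the positions]\label{lem:q}
If $B=0$ and $K=\norm{\nabla^2V}_\infty$, then $\norm{\nabla_qu_\lambda}\leq C(1+\sqrt K)$ with a universal constant $C$. The same holds for $u^*(q,p)=-u(q,-p)$.
\end{lemma}

\begin{proof}
The smooth fields $P=\nabla_pu_\lambda$ and $Q=\nabla_qu_\lambda$ satisfy
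\[
(\lambda\gamma-\cL)P=Q+\gamma(e_1-P),\qquad(\lambda\gamma-\cL)Q=-\nabla^2V\,P.
\]
We first check that $Q\in L^2$. Let $X=\norm{\chi_n^2Q}$. Testing the two equations with $\chi_n^2P$ and $\chi_n^6Q$ gives $\gamma\norm{\chi_n\nabla_pP}^2\leq C(1+X)$ and $\gamma\norm{\chi_n^3\nabla_pQ}^2\leq C(X+X^2)$. Testing them with $\chi_n^4Q$ and $\chi_n^4P$ and adding then gives $X^2\leq C(1+X)^{3/2}$, uniformly in $n$.

Thus $P$ and $Q$ are in the domain of $\cL$. Let $\mathcal D(\phi,\psi)=\lambda\gamma\ip{\phi,\psi}+\gamma\ip{\nabla_p\phi,\nabla_p\psi}$. Since $\norm P\leq1$, identity~\eqref{eq:energy} gives $\mathcal D(P,P)\leq\norm Q+1$ and $\mathcal D(Q,Q)\leq K\norm Q$. By polarization,
\[
\norm Q^2=2\mathcal D(P,Q)+\ip{P,\nabla^2V\,P}+\gamma\ip{P-e_1,Q}\leq2\sqrt K\,(\norm Q+1)+K+2\norm Q.\qedhere
\]
\end{proof}

This proof, and the first and last bounds of Lemma~\ref{lem:p}, apply on tori of any size. They also apply when some coordinates are real and harmonically confined, up to a bounded perturbation with bounded Hessian. In that case the Poincar\'e inequality for $\mu$ bounds $\norm{u_\lambda}$ and gives existence for $\lambda=0$.

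\subsection{Stability of the mobility}
For a function $U(q)$, integrating by parts once in $q$ and once in $p$ gives
\begin{equation}\label{eq:bracket}
\ip{\nabla U\cdot\nabla_p\psi,\phi}=\int U\Bigl[(\nabla_p\phi-p\phi)\cdot\nabla_q\psi-(\nabla_q\phi-\phi\nabla V)\cdot\nabla_p\psi\Bigr]\,d\mu.
\end{equation}
By density, this holds for $\phi,\psi\in H^1(\mu)$ if the positions are periodic or $\phi$ has compact support.

\begin{proposition}[Stability]\label{prop:stab}
For two systems whose norms $\norm V_{C^2}$ and $\norm B_\infty$ are bounded by a constant,
\[
|m(V,B)-m(V',B')|\leq\frac C\gamma\bigl(\norm{V-V'}_{C^1}+\norm{B-B'}_\infty\bigr),\qquad
|m(V,0)-m(V',0)|\leq\frac C\gamma\norm{V-V'}_\infty.
\]
\end{proposition}

For $d\geq3$ the factor $1/\gamma$ in the second bound is optimal, by Lemma~\ref{lem:avg} and Proposition~\ref{prop:sens} below.

\begin{proof}
We use $u$ as a forward control variate for the primed system, in the sense of~\cite{PSSV}. It belongs to the domain of $\cL'$ by Lemma~\ref{lem:p}. Let $v$ be the adjoint solution of the primed system. Pairing $-\cL'u=\gamma p_1-(\cL'-\cL)u$ with $v$ in $L^2(\mu')$ gives
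\[
m'=\ip{p_1,u}_{\mu'}+\gamma^{-1}\ip{v,(\cL'-\cL)u}_{\mu'}.
\]
The first term is $m+O(\norm{V-V'}_\infty)$. Lemma~\ref{lem:p} bounds the second term and proves the first estimate. If $B=B'=0$, we apply~\eqref{eq:bracket} with $U=V-V'$ and use Lemma~\ref{lem:q} as well.
\end{proof}

\section{Control variates for the force}\label{sec:upper}
In this section we prove all the upper bounds. The argument is the same for both classes.

\subsection{Interpolation and deterministic methods}
Let $1/h$ be an integer, and fix $\varphi\in C_{\rm c}^\infty((-1,1)^d)$ with $\sum_{i\in\Z^d}\varphi(\cdot-i)=1$. Set $\widetilde V=\sum_i\varphi(\cdot/h-i)\,V_i$, where $V_i$ is the tensor Lagrange interpolant of $V$ on $h(i+\{0,\dots,s-1\}^d)$. Define $\widetilde B$ in the same way. Taylor's formula gives $\norm{V-\widetilde V}_{C^j}\leq Ch^{s-j}$ for $j\leq2$. The residuals
\[
F=\nabla\widetilde V-\nabla V,\qquad E=B-\widetilde B
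\]
are bounded by $\delta=C_0h^{s-1}$, for a known constant $C_0\geq1$. The values of $\widetilde V$ and $\widetilde B$ near a point involve only grid points within distance $Ch$ of it.

The deterministic algorithm returns $m(\widetilde V,\widetilde B)$ after $h^{-d}$ evaluations. Proposition~\ref{prop:stab} gives
\[
\Nd(\mathcal V)\leq C(\varepsilon\gamma)^{-d/s},\qquad\Nd(\mathcal G)\leq C(\varepsilon\gamma)^{-d/(s-1)}.
\]

\subsection{The hybrid estimator}
We now take a coarser grid, with $\delta\geq\gamma$. For a small $\lambda>0$, set
\[
\tau=\lambda^2\gamma/\delta^2,\qquad\kappa=\tau\delta\leq1.
\]
The \emph{kicked process} starts from $\mu$ and follows~\eqref{eq:sde} with the fields $(\widetilde V,\widetilde B)$. At the times of two independent Poisson processes of rate $1/\tau$, the true fields are evaluated at the current position, and the momentum jumps according to
\begin{equation}\label{eq:kicks}
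p\mapsto\e^{-\kappa^2}p+\tau F(q)+\sqrt{1-\e^{-2\kappa^2}}\,G\qquad\text{and}\qquad p\mapsto\e^{\tau E(q)}p
\end{equation}
respectively. Here $G$ is a fresh standard Gaussian vector. The second kick is absent when $B=0$. Given $K$ independent copies, and independent exponential times $T_k$ of rate $\lambda\gamma$, we define
\[
\widehat m=\frac1{\lambda K}\sum_{k=1}^Kp_1^k(0)\,p_1^k(T_k).
\]
Applying the expensive part of a force at rare times is the principle of multiple time stepping~\cite{TBM} and of velocity jump integrators~\cite{MWLP}. Fitting a force field during the run goes back at least to~\cite{CAPD}. What we add is an error bound which is uniform in $\gamma$.

\begin{proposition}[Bias and variance of the hybrid estimator]\label{prop:hybrid}
There are $\lambda_0,C>0$, depending only on $d,s,R$, such that for $\lambda\leq\lambda_0$,
\[
|\E\widehat m-m|\leq C\lambda,\qquad\operatorname{Var}(\widehat m)\leq\frac6{\lambda^2K}.
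\]
Moreover, the path of the positions up to time $T_k$ has expected length at most $C/(\lambda\gamma)$.
\end{proposition}

The proof compares Poisson equations and never compares trajectories, which may separate exponentially fast.

\begin{proof}
Let $K_1,K_2$ be the Markov operators of the kicks~\eqref{eq:kicks}, and set $a=F\cdot\nabla_p$ and $b=(Ep)\cdot\nabla_p$. The generator of the kicked process is
\[
\widehat\cL=\widetilde\cL+\frac{K_1-1}\tau+\frac{K_2-1}\tau=\cL+\cR_1+\cR_2,\qquad
\cR_1=\frac{K_1-1-\tau a}\tau,\quad\cR_2=\frac{K_2-1-\tau b}\tau.
\]

\paragraph{The first kick.}
Fix $q$, and let $\mathcal H_n$ be the eigenspace of $-\cS$ for the eigenvalue $n$. On $\mathcal H_n$ we have $\norm\phi_1^2=(1+n)\norm\phi^2$. On polynomials $K_1=\e^{\kappa^2\cS}\sum_j(\tau a)^j/j!$, and $(\tau a)^j$ maps $\mathcal H_{n+j}$ to $\mathcal H_n$ with norm at most $\kappa^j\sqrt{(n+j)!/n!}$. Consider the part of $\tau\cR_1$ which lowers the degree by $j$. As a bilinear form for $\norm\cdot_1$, its norm is at most the supremum over $n$ of
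\begin{align*}
\frac{1-\e^{-\kappa^2n}}{1+n}&\leq\kappa^2&&(j=0),\\
\frac{\kappa(1-\e^{-\kappa^2n})}{\sqrt{n+2}}&\leq\kappa^2&&(j=1),\\
\frac{\kappa^2}{j!}\,\e^{-\kappa^2n}\bigl(\kappa^2(n+j)\bigr)^{(j-2)/2}&\leq\kappa^2\,\frac{\e^jj^{j/2}}{j!}&&(j\geq2).
\end{align*}
The same computation without weights shows that $K_1$ is bounded on $L^2(\mu)$. Summing over $j$, integrating in $q$ and using $\kappa^2/\tau=\lambda^2\gamma$, we get
\begin{equation}\label{eq:R1}
|\ip{\phi,\cR_1\psi}|\leq C\lambda^2\gamma\norm\phi_1\norm\psi_1.
\end{equation}

\paragraph{The second kick.}
The group $\e^{tb}$ is unitary and $K_2=\e^{\tau b}$, so $\ip{\phi,\cR_2\phi}\leq0$. This group commutes with multiplication by $|p|$, and $|b\phi|\leq\delta|p||\nabla_p\phi|$. Therefore
\begin{equation}\label{eq:R2}
|\ip{\phi,\cR_2\psi}|=\Bigl|\frac1\tau\int_0^\tau(\tau-t)\ip{b\phi,\e^{tb}b\psi}\,dt\Bigr|\leq\lambda^2\gamma\norm{\nabla_p\phi}\,\norm[\big]{|p|^2\nabla_p\psi}.
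\end{equation}

\paragraph{Conclusion.}
The norms of $L^2(\mu)$ and $L^2(\widetilde\mu)$ are equivalent, and $\widehat\cL$ is a bounded perturbation of $\widetilde\cL$. Hence $\widehat\cL$ generates the semigroup of the kicked process on $L^2(\mu)$, and $C_{\rm c}^\infty$ is a core. For small $\lambda$, by~\eqref{eq:energy} and~\eqref{eq:R1},
\begin{equation}\label{eq:coercive}
\ip{\phi,(\lambda\gamma-\widehat\cL)\phi}\geq\tfrac12\lambda\gamma\norm\phi_1^2
\end{equation}
on this core, and then on the domain. It follows that $\norm{\e^{t\widehat\cL}}\leq\e^{\lambda\gamma t/2}$, and so
\[
\bigl|\E\bigl[\phi(p^k(0))\psi(p^k(T_k))\bigr]\bigr|\leq2\norm\phi\norm\psi.
\]
The choice $\phi=\psi=p_1^2$ bounds the variance, and $\phi=1$, $\psi=|p|$ bounds the length.

For the bias, $\E\widehat m=\ip{p_1,\widehat u}$, where $(\lambda\gamma-\widehat\cL)\widehat u=\gamma p_1$. By Lemma~\ref{lem:p}, $u_\lambda$ is in the domain of $\widehat\cL$, and
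\[
(\lambda\gamma-\widehat\cL)(\widehat u-u_\lambda)=(\cR_1+\cR_2)u_\lambda.
\]
Testing with $\widehat u-u_\lambda$ and using~\eqref{eq:R1}--\eqref{eq:coercive} gives $\norm{\widehat u-u_\lambda}_1\leq C\lambda$. Since $|m-m_\lambda|\leq C\lambda$, the proof is complete.
\end{proof}

\subsection{Cost of the estimator}
Take $\lambda=c\varepsilon$ and $K=\lceil C\varepsilon^{-4}\rceil$, so that $|\widehat m-m|\leq\varepsilon$ with probability at least $7/8$. Each initial condition costs $O(1)$ evaluations on average, by rejection sampling. Each trajectory has $2/(\tau\lambda\gamma)$ kicks on average. A grid point is evaluated only when a trajectory first comes within distance $Ch$ of it, and a curve of length $l$ comes that close to at most $C(1+l/h)$ grid points. The expected number of evaluations is thus at most
\[
C\varepsilon^{-7}\Bigl(\min\Bigl\{h^{-d},\frac1{\gamma h}\Bigr\}+\frac{h^{2s-2}}{\gamma^2}\Bigr).
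\]
We choose
\begin{equation}\label{eq:h}
h=\min\bigl\{\gamma^{2/(d+2s-2)},\ \gamma^{1/(2s-1)}\bigr\},
\end{equation}
rounded up to the inverse of an integer. Then $\delta\geq\gamma$, and the expected cost is at most $C\varepsilon^{-7}\gamma^{-\alpha}$. Stopping the algorithm at eight times this bound proves the upper bounds on $\Nr$.

\section{Lower bounds for gyroscopic forces}\label{sec:gyro}
We first recall two classical devices from the theory of numerical integration~\cite{Bak}, and then complete the proof of Theorem~\ref{thm:gyro}.

\paragraph{Deterministic algorithms.}
Given $N$ points of a $d$-dimensional torus and a small $r>0$, mollifying an indicator function produces a function $\varsigma$ with values in $[0,1]$ such that
\begin{equation}\label{eq:holes}
\varsigma=0\text{ near the points},\qquad|\{\varsigma\neq1\}|\leq CNr^d,\qquad\norm\varsigma_{C^j}\leq C_jr^{-j}.
\end{equation}
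An algorithm which evaluates at these points cannot see a perturbation proportional to $\varsigma$.

\paragraph{Randomized algorithms.}
Let $\theta\geq0$ and $\delta\geq2\gamma\theta$. With independent signs $\xi_i\in\{-1,1\}$ of mean $\gamma\theta/\delta$, set
\begin{equation}\label{eq:w}
w(\zeta)=\delta\sum_i\xi_i\,\varphi(\zeta/h-i)=\gamma\theta+w_0(\zeta),
\end{equation}
where $w_0$ is the same sum with centered signs.

\begin{lemma}[Testing the mean of the signs]\label{lem:test}
Consider a random system in which each evaluation involves at most $C$ signs, all other parameters being known and having a law independent of $\theta$. Suppose that $\E|m-m^{(\theta)}|\leq\varepsilon_0/10$ for $\theta\in\{0,\theta_*\}$, where $|m^{(0)}-m^{(\theta_*)}|>4\varepsilon_0$. Then accuracy $\varepsilon_0$ requires at least $c\,\delta^2/(\gamma\theta_*)^2$ evaluations.
\end{lemma}

\begin{proof}
By Markov's inequality, a successful algorithm identifies each value of $\theta$ with probability at least $3/4-1/10$. The two laws of its transcript are therefore at total variation distance at least $3/10$. By the chain rule, their relative entropy after $N$ evaluations is at most $CN(\gamma\theta_*/\delta)^2$. Pinsker's inequality concludes.
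\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:gyro}]
Let $\zeta\in\T^d$ denote the last $d$ coordinates. Take $V=0$ and $B=w(\zeta)J$, where $J$ generates the rotations of the plane $(p_1,p_2)$. Then $\zeta_t$ is a free Langevin process, and $(p_1,p_2)$ solves a linear equation with the random frequency $w(\zeta_t)$, as in Kubo's oscillator. Solving this equation gives
\begin{equation}\label{eq:kubo}
m=\E\cos\Bigl(\int_0^Tw(\zeta_t)\,dt\Bigr),
\end{equation}
with $T$ exponential of rate $\gamma$. For the constant field $w=\gamma\theta$, this equals $1/(1+\theta^2)$.

Run a deterministic algorithm on $w=0$, for which $m=1$. It returns the same answer on $w=\gamma\varsigma$, which is admissible for $r=C\gamma^{1/(s-1)}$. For this field $|m-1/2|\leq CNr^d$, by~\eqref{eq:kubo} and stationarity. Hence $N\geq cr^{-d}$.

For randomized algorithms, take $w$ as in~\eqref{eq:w}, with $\theta\in\{0,1\}$, $h$ as in~\eqref{eq:h}, and $\delta=c_0h^{s-1}$. Before reduction modulo $1$, the coordinates of $\zeta_t-\zeta_0$ are independent Gaussians with standard deviation at least $c\min(t,1)$. Averaging first over the signs, we find
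\[
\E\Bigl(\int_0^Tw_0(\zeta_t)\,dt\Bigr)^2\leq\frac{C\delta^2}\gamma\int_0^{+\infty}\e^{-\gamma t}\,\Pb\bigl(\operatorname{dist}(\zeta_t,\zeta_0)\leq Ch\bigr)\,dt\leq C\delta^2\Bigl(\frac h\gamma+\frac{h^d}{\gamma^2}\Bigr)\leq Cc_0^2.
\]
For small $c_0$ the field is admissible, and Lemma~\ref{lem:test} applies with $\varepsilon_0=1/10$. It gives $N\geq ch^{2s-2}/\gamma^2\geq c\gamma^{-\alpha}$.
\end{proof}

\section{Lower bounds for potential forces}\label{sec:pot}
A periodic potential exerts no mean force, so the mechanism of Section~\ref{sec:gyro} is not available. We replace it by a resonance between two oscillators. We may use tori of any fixed side $l$, because $m$ is unchanged when $(V,\gamma)$ is replaced by $(V(l\,\cdot),l\gamma)$.

\subsection{The averaged Poisson equation}
Fix a smooth potential $V^0$ on a torus, possibly with an additional real coordinate $z$ and an additional term $z^2/2$. Let $\mu$ and $\cA$ be associated with $V^0$, and set
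\[
\cK=\{\phi\in H^1(\mu):\cA\phi=0\}.
\]
Projection on first integrals is classical for advection--diffusion equations~\cite{FP}. We need a version which retains perturbations of size $\gamma$.

\begin{lemma}[Averaging]\label{lem:avg}
Let $V^\gamma=V^0+\gamma U^\gamma$ have uniformly bounded Hessians. Suppose that the $U^\gamma$ are uniformly bounded and converge in measure, as $\gamma\to0$, to a smooth function $U$ with compact support. Then $m(V^\gamma)\to\overline m(U):=\ip{p_1,\Phi_U}$, where $\Phi_U$ is the unique element of $\cK$ with mean zero such that
\begin{equation}\label{eq:avg}
\forall\phi\in\cK,\qquad\ip{\nabla_p\Phi_U,\nabla_p\phi}+\ip{\nabla U\cdot\nabla_p\Phi_U,\phi}=\ip{p_1,\phi}.
\end{equation}
Moreover $\norm{\nabla_p\Phi_U}\leq1$, the $H^1(\mu)$ norm of $\Phi_U$ is bounded independently of $U$, and
\begin{equation}\label{eq:gap}
\overline m(0)-\overline m(U)=\norm{\nabla_p(\Phi_U-\Phi_0)}^2=-\ip{\nabla U\cdot\nabla_p\Phi_0,\Phi_U}.
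\end{equation}
\end{lemma}

\begin{proof}
The solutions $u^\gamma$ of the Poisson equations satisfy
\[
-\gamma^{-1}\cA u^\gamma-\cS u^\gamma+\nabla U^\gamma\cdot\nabla_pu^\gamma=p_1.
\]
They are bounded in $H^1(\mu)$, by Section~\ref{sec:poisson}. Let $\Phi$ be a weak limit. By~\eqref{eq:bracket} and dominated convergence, $\ip{\nabla U^\gamma\cdot\nabla_pu^\gamma,\phi}\to\ip{\nabla U\cdot\nabla_p\Phi,\phi}$ for every compactly supported $\phi\in H^1$. Multiplying the equation by $\gamma$ then shows that $\cA\Phi=0$. Testing it with $\chi_n\phi$, for $\phi\in\cK$, removes the first term. Letting $\gamma\to0$ and then $n\to\infty$ gives~\eqref{eq:avg}.

For $\phi,\psi\in\cK$ the product $\phi\psi$ is invariant, so
\[
\ip{\nabla U\cdot\nabla_p\psi,\phi}+\ip{\nabla U\cdot\nabla_p\phi,\psi}=\int(\cA U)\,\phi\psi\,d\mu=0.
\]
This antisymmetry gives uniqueness, hence convergence, and $\overline m(U)=\norm{\nabla_p\Phi_U}^2$. The bounds follow from the choice $U^\gamma=U$. Testing the equation for $\Phi_0$ with $\Phi_U$, and the one for $\Phi_U$ with $\Phi_0$, gives~\eqref{eq:gap}.
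\end{proof}

\subsection{A sensitive potential}
Denote the first three coordinates by $x,y,z$, so that $p_1=p_x$. Let $v$ be smooth and $8$-periodic, with $v(y)=y^2/2$ on $[-3,3]$ and $v\geq9/2$ on the rest of $[-4,4]$. For a small $\sigma>0$, define an $8$-periodic potential by
\[
V_\star(x,y)=v(y)+f_1(x/\sigma)f_2(y),\qquad(x,y)\in[-4,4]^2.
\]
Here $f_1$ is a fixed even smooth function supported in $[-1,1]$, with $f_1(0)=3$ and $f_1'<0$ on $(0,1)$. The smooth function $f_2$ takes values in $[0,1]$, vanishes for $|y|\leq1$, and equals $1$ for $|y|\geq1+\sigma$.

A particle thus moves freely in $x$ if its oscillation in $y$ has amplitude less than $1$, and meets obstacles otherwise. A second oscillator $z$ with the same frequency can change this amplitude. Let $g,\psi$ be smooth and supported in $[-2,2]$. We take $g$ odd with $g(y)=y$ on $[-1,1]$, and $\psi$ even with $\psi'<0$ on $(0,2)$. These functions are periodized whenever their argument is periodic. Set
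\[
U_\theta(y,z)=g(y)g(z)+\theta\psi(z).
\]
The first term couples the oscillators, and the second one detunes them.

\begin{proposition}[Sensitivity to perturbations of size $\gamma$]\label{prop:sens}
The following holds for $\sigma$ small enough.
\begin{enumerate}[label=(\roman*)]
\item If $V^0=V_\star(x,y)+v(z)$ on $(\R/8\Z)^d$ with $d\geq3$, then $\overline m(U_0)<\overline m(0)$.
\item If $V^0=V_\star(x,y)+z^2/2$ on $(\R/8\Z)^2\times\R$, then $\overline m(U_0)<\overline m(U_{\theta_*})$ for some $\theta_*>0$.
\end{enumerate}
\end{proposition}

\begin{proof}
In both settings $\Phi_0$ depends only on $(x,y,p_x,p_y)$, because this is true for each $\gamma$. We first show that $\overline m(U_0)<\overline m(0)$ in both settings. Otherwise $\Phi_{U_0}=\Phi_0$ by~\eqref{eq:gap}, and~\eqref{eq:avg} gives
\begin{equation}\label{eq:commute}
\forall\phi\in\cK,\qquad\ip{g'(y)g(z)\,\partial_{p_y}\Phi_0,\phi}=0.
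\end{equation}

\paragraph{The solution in the channel.}
Let $I_y=(y^2+p_y^2)/2$ and $I_z=(z^2+p_z^2)/2$. The \emph{channel} $\{I_y<1/2\}$ is foliated by invariant tori, on almost all of which the flow is ergodic. So $\Phi_0=\Psi(p_x,I_y)$ there. Insert in~\eqref{eq:commute} the first integral
\[
\phi=\eta_1(p_x,I_y)\,\eta_2(I_z)\,(zp_y-yp_z),
\]
where $\eta_1$ and $\eta_2\geq0$ are test functions supported in $\{I_y<1/2\}$ and $\{I_z<1/2\}$. Integrating in $(z,p_z)$ gives $\ip{p_y^2\,\partial_{I_y}\Psi,\eta_1}=0$ for all $\eta_1$. Hence $\Psi$ depends only on $p_x$. Now take $U=0$ and $\phi=(\Psi(p_x)-p_x)\,\eta_2(I_y)$ in~\eqref{eq:avg}. This gives $\int(\Psi'-1)^2\eta_2(I_y)\,d\mu=0$. Therefore, for a suitable constant $c_1$, the function $e=\Phi_0-p_x-c_1$ vanishes in the channel.

\paragraph{The effect of the obstacles.}
In this step the constants do not depend on $\sigma$. Write $(y,p_y)=r(\sin\vartheta,\cos\vartheta)$, and let $A=\{1\leq r\leq1+3\sigma,\ |y|\leq1/2\}$. Every point of $A$ is joined to the channel by a segment of length at most $C\sigma$ in the direction $p_y$. Since $\norm{\partial_{p_y}e}\leq1$,
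\begin{equation}\label{eq:thin}
\int_Ae^2\,d\mu\leq C\sigma^2.
\end{equation}
Let $A'\subset A$ be the set of initial conditions with
\[
r\in[1+2\sigma,1+3\sigma],\quad|\vartheta|\leq\tfrac14,\quad p_x\in[1,2],\quad x=-\sigma-p_xt_*,\quad|t_*+\vartheta-\tfrac\pi2|\leq\tfrac12\sqrt\sigma.
\]
Then $\mu(A')\geq c\sigma^{3/2}$. Under the Hamiltonian flow, such a particle reaches the obstacle at time $t_*$. It has $y(t)\geq1+\sigma$ as long as $|t+\vartheta-\pi/2|\leq\sqrt\sigma$, and in that region the motions in $x$ and $y$ are decoupled. Since $p_x^2/2\in[1/2,2]$, it is reflected within a time $C\sigma<\sqrt\sigma/2$. It meets no other obstacle before time $\pi$. At time $\pi$ it is therefore back in $A$, with $(y,p_y,p_x)$ replaced by $-(y,p_y,p_x)$.

As $\Phi_0$ is invariant, $e$ has changed by $2p_x\geq2$. The flow preserves $\mu$, so $\int_Ae^2\,d\mu\geq c\sigma^{3/2}$. This contradicts~\eqref{eq:thin} for small $\sigma$. We fix such a $\sigma$ from now on.

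\paragraph{Large detuning.}
For (ii) it remains to show that $\overline m(U_\theta)\to\overline m(0)$ along a sequence $\theta\to\infty$. Let $\Phi\in\cK$ be a weak limit of $\Phi_{U_\theta}$. Dividing~\eqref{eq:avg} by $\theta$ gives $\ip{\psi'(z)\partial_{p_z}\Phi,\phi}=0$ for all $\phi\in\cK$.

Rotations of the plane $(z,p_z)$ preserve $\cK$, and act on it as the backward flow of the $(x,y)$ system. The last scalar product is thus unchanged when $\Phi$ and $\phi$ are both rotated. Averaging over rotations replaces the Hamiltonian vector field of $\psi$ by that of its angular average $\overline\psi(I_z)$:
\[
\forall\phi\in\cK,\qquad\ip{\overline\psi{}'(I_z)\,\Omega\Phi,\phi}=0,\qquad\Omega=z\partial_{p_z}-p_z\partial_z.
\]
Take $\phi=\Omega\Phi^{(j)}$, where $\Phi^{(j)}$ is the component of $\Phi$ with angular frequencies $\pm j$. This is a weighted average of rotations of $\Phi$, so it lies in $\cK$. Since $\overline\psi{}'<0$ on $(0,\infty)$, we find $\Phi^{(j)}=0$ for all $j\geq1$. So $\Phi$ is even in $z$, while $g$ is odd. By~\eqref{eq:gap},
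\[
\overline m(0)-\overline m(U_\theta)=-\ip{g'(y)g(z)\,\partial_{p_y}\Phi_0,\Phi_{U_\theta}}\longrightarrow0.\qedhere
\]
\end{proof}

\subsection{Proof of the lower bounds in Theorem~\ref{thm:pot}}

\paragraph{Deterministic algorithms.}
Take $V^0$ as in Proposition~\ref{prop:sens}(i), and $2\varepsilon<\overline m(0)-\overline m(U_0)$. Suppose that $N=o(\gamma^{-d/s})$ evaluations suffice along a sequence $\gamma\to0$. Run the algorithm on $V^0$, and take $\varsigma$ as in~\eqref{eq:holes} with $r=\gamma^{1/s}$. The potentials $V^0+\gamma\varsigma U_0$ are bounded in $C^s$ and receive the same answer as $V^0$. But $\varsigma U_0\to U_0$ in measure. By Lemma~\ref{lem:avg}, the two values of $m$ tend to $\overline m(U_0)$ and $\overline m(0)$, which is a contradiction.

\paragraph{The random potential.}
For $d=3$ the bound on $\Nr$ says only that one evaluation is needed, which holds because $m$ is not nearly constant on $\mathcal V$. Let then $k=d-3\geq1$, and denote the last $k$ coordinates by $\zeta$. For a large integer $\ell$, let $v_\ell=\ell^2v(\cdot/\ell)$. On the torus of side $8\ell$, consider
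\begin{equation}\label{eq:hard}
V=V_\star(x,y)+v_\ell(z)+\sum_{j=1}^k\omega_j^2v_\ell(\zeta_j)+\gamma g(y)g(z)+\psi(z)w(\zeta).
\end{equation}
This function is $8$-periodic in $x$ and $y$, and we reduce these two coordinates modulo $8$. The $\omega_j$ are independent and uniform in $[1,2]$. The field $w$ is given by~\eqref{eq:w} in $k$ variables, with $\theta\in\{0,\theta_*\}$ and
\begin{equation}\label{eq:param}
h=\min\bigl\{\gamma^{2/(k+2s)},\ \gamma^{1/(2s-1)}\bigr\},\qquad\delta=h^s|\log\gamma|^{-d},
\end{equation}
where $h$ is rounded as before. For fixed $\ell$ these potentials are bounded in $C^s$. The last two terms of~\eqref{eq:hard} add up to $\gamma U_\theta+\psi(z)w_0(\zeta)$.

We compare $V$ with the three-dimensional potential $V^\theta=V_\star+z^2/2+\gamma U_\theta$, and claim that
\begin{equation}\label{eq:claim}
\lim_{\ell\to\infty}\limsup_{\gamma\to0}\E\bigl|m(V)-m(V^\theta)\bigr|=0.
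\end{equation}
By Lemma~\ref{lem:avg} and Proposition~\ref{prop:sens}(ii), the two values $m(V^\theta)$ have distinct limits. Given the claim, Lemma~\ref{lem:test} therefore applies for a fixed large $\ell$. It gives $N\geq c\delta^2/\gamma^2\geq c\gamma^{-\underline\alpha}|\log\gamma|^{-2d}$, as required. We prove~\eqref{eq:claim} in three steps.

\paragraph{Reduction to a finite horizon.}
The potential $V$ is even in $x$, so $u_\lambda$ and $u^*$ are odd under $(x,p_x)\mapsto-(x,p_x)$. The conditional law of $(x,p_x)$ given the other variables satisfies a Poincar\'e inequality with a fixed constant. The Hessian of $V$ is bounded uniformly in $\ell$. Lemmas~\ref{lem:p} and~\ref{lem:q} thus give $|m-m_\lambda|\leq C\lambda$, with $C$ independent of $\ell$. The same is true for $V^\theta$.

Let $\Delta$ be the total variation distance between the laws of $(p_x(t))_{t\leq\Lambda/\gamma}$ in the two stationary systems. The variable $p_x(0)p_x(T)$ in~\eqref{eq:GK} has second moment at most $3$ in both. Hence
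\[
|m(V)-m(V^\theta)|\leq C\lambda+\frac C\lambda\bigl(\e^{-\lambda\Lambda}+\Delta\bigr)^{1/2}.
\]
It suffices to show that $\lim_{\ell\to\infty}\limsup_{\gamma\to0}\E\Delta=0$ for each fixed $\Lambda$.

\paragraph{Removing the periodicity.}
Let $(z,\zeta)$ range over $\R^{1+k}$, replace $v_\ell$ by the harmonic potential, and extend $w$ with further independent signs. This does not change $V$ on the set $\{|(z,\zeta)|_\infty\leq3\ell\}$, whose Gibbs probability tends to $1$ in both systems as $\ell\to\infty$. Moreover,
\[
dH=\gamma(d-|p|^2)\,dt+\sqrt{2\gamma}\,p\cdot dW.
\]
Stationarity and Doob's inequality give $\E\sup_{t\leq\Lambda/\gamma}|H|\leq C_\Lambda$ in the new system. It therefore leaves that set before time $\Lambda/\gamma$ with probability at most $C_\Lambda/\ell^2$. So the replacement changes $\Delta$ by an amount which vanishes as $\ell\to\infty$, uniformly for small $\gamma$.

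\paragraph{Removing the fluctuations.}
If the term $\gamma U_\theta$ is dropped, the $(x,y)$ system and the $(z,\zeta)$ system are independent. Let $\Pb$ be their stationary law. Let $\bar z$ be the Langevin process in the potential $z^2/2$, with the same initial condition and noise as $z$. For $\mathsf z\in\{z,\bar z\}$, set
\[
\mathcal Z(\mathsf z)=\exp\Bigl(-\sqrt{\frac\gamma2}\int_0^{\Lambda/\gamma}\nabla U_\theta(y_t,\mathsf z_t)\cdot dW_t-\frac\gamma4\int_0^{\Lambda/\gamma}|\nabla U_\theta(y_t,\mathsf z_t)|^2\,dt\Bigr).
\]
By Girsanov's theorem, under $\mathcal Z(z)\Pb$ the process $(x,y,z,\zeta)$ follows the dynamics of the previous step. Under $\mathcal Z(\bar z)\Pb$ the process $(x,y,\bar z)$ follows the dynamics in $V^\theta$. In both cases the initial law has density $1+o(1)$ with respect to the Gibbs measure. The mean distance between the two laws of $p_x$ is thus at most $\E|\mathcal Z(z)-\mathcal Z(\bar z)|+o(1)$.

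Proposition~\ref{prop:osc} shows that $\sup_{t\leq\Lambda/\gamma}|z_t-\bar z_t|\to0$ in probability. Since $\nabla U_\theta$ is bounded and Lipschitz, It\^o's isometry gives $\log\mathcal Z(z)-\log\mathcal Z(\bar z)\to0$ in $L^2$. Both densities are bounded in $L^2$, so their difference tends to $0$ in $L^1$. This proves~\eqref{eq:claim}, and with it Theorem~\ref{thm:pot}.\qed

\section{Extensions and perspectives}\label{sec:end}
The lower bounds are unchanged if an evaluation returns derivatives of all orders. The upper bounds do not use the two homogeneous directions of $\mathcal G$. Since $\alpha$ is constant for $d\geq2s$, the order $\gamma^{-2s/(2s-1)}$ is therefore also exact for unrestricted pairs $(V,B)$ in every dimension at least $2s+2$.

Several questions remain open. For potentials we have not determined the randomized exponent within $[\underline\alpha,\alpha]$, and we have no lower bound for $d=2$. The results are worst-case statements, and the difficult potentials contain an exact resonance, so typical potentials may be cheaper. The accuracy is measured relative to the free mobility $1/\gamma$, and the factor $\varepsilon^{-7}$ has not been optimized. The control variates of~\cite{PSSV}, trained on the interpolated force field at no cost in evaluations, are natural candidates for reducing it. Finally, the interpolated dynamics must still be integrated over times of order $1/\gamma$, and we have not studied the arithmetic cost of doing so.

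\appendix
\section{Oscillators in a weak random potential}\label{app}
Let $X_t$ be the stationary Langevin process, positions and momenta included, for the potential
\[
\frac{z^2}2+\frac12\sum_{j=1}^k\omega_j^2\zeta_j^2+\psi(z)w_0(\zeta)\qquad\text{on }\R^{1+k},
\]
with the parameters~\eqref{eq:param}. Expectations include the signs and the frequencies.

\begin{proposition}[The fluctuations do not detune the oscillator]\label{prop:osc}
For every $\Lambda>0$, it holds that $\E\sup_{t\leq\Lambda/\gamma}|z_t-\bar z_t|\to0$ as $\gamma\to0$.
\end{proposition}

The difficulty is that the path of $\zeta$ depends on the signs that it samples. We compare it with harmonic paths on short intervals, using a discrete form of Young's estimate; see~\cite{CG} for the nonlinear Young integral.

\begin{lemma}[Young estimate at the critical exponent]\label{lem:young}
Let $\dot Y=b(t,Y)$ on an interval $I$, with $Y=0$ initially. Subdivide $I$ dyadically to a fixed depth at most $n$, where $n\geq1$. For each dyadic interval $J$, let $A_J=\int_Jb(t,\cdot)\,dt$. Set $a_J=\int_J\norm{b(t,\cdot)}_{C^1}\,dt$ if $J$ is in the last generation, and $a_J=\norm{A_J}_{C^1}$ otherwise. If $S:=\sum_Ja_J^2\leq n^{-2}$, then $\sup_I|Y|\leq C_1n\sqrt S$, for a universal $C_1\geq1$.
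\end{lemma}

\begin{proof}
For $J=[t,t']$, let $r_J=|Y_{t'}-Y_t-A_J(Y_t)|$. In the last generation $r_J\leq a_J^2$. If $J$ has halves $J',J''$, then
\[
r_J\leq r_{J'}+r_{J''}+a_{J''}(a_{J'}+r_{J'})\leq(1+1/n)(r_{J'}+r_{J''})+a_{J'}a_{J''}.
\]
Hence $r_J\leq2\e S$, and the increment of $Y$ over any dyadic interval is at most $C\sqrt S$. An initial segment of $I$ is a union of at most $n$ dyadic intervals and a part of one from the last generation.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:osc}]
Cover $[0,\Lambda/\gamma]$ by $\lceil\Lambda h^{-2}\rceil$ blocks of length $t_1=h^2/\gamma$. Subdivide each block dyadically, down to a length in $(h/2,h]$. The depth is at most $n=\lceil C|\log\gamma|\rceil$. By~\eqref{eq:param},
\[
\beta^2:=\delta^2\Bigl(\frac1{\gamma h}+\frac{h^k}{\gamma^2}\Bigr)\leq Cn^{-2k-6}.
\]

\paragraph{Comparison with a harmonic path.}
Let $M$ be the drift matrix of the system without $w_0$. Then $\norm{\e^{tM}}\leq C$ for $t\geq-1/\gamma$. Let $\Sigma$ multiply $(z,p_z)$ by $h^2$ and the other components by $h$; it commutes with $M$. For a dyadic interval $I$ starting at $t_0$, let $X^I$ be the harmonic process started from $X_{t_0}$ and driven by the same noise. Write
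\[
X_t=X^I_t+\e^{(t-t_0)M}\Sigma Y_t.
\]
Then $Y$ solves an ordinary differential equation. Multiply its vector field by a smooth cutoff equal to $1$ on $\{|Y|\leq1\}$ and supported in $\{|Y|\leq2\}$. The random force is of order $\delta$ on $z$ and $\delta/h$ on $\zeta$, so the resulting field has the form
\[
b(t,Y)=\frac\delta{h^2}\sum_i(\xi_i-\E\xi_i)\,b_i(t,Y),\qquad\norm{b_i(t,\cdot)}_{C^j}\leq C_j\mathbf 1\{|\zeta^I_t-hi|\leq Ch\}.
\]
The $b_i$ depend only on $\omega$ and $X^I$. Let $S(I)$ be the corresponding sum in Lemma~\ref{lem:young}.

\paragraph{Moment bounds.}
Given the potential, $X_{t_0}$ has density at most $2$ with respect to the harmonic Gibbs measure. At the price of a factor $2$, we may therefore assume that $X^I$ is stationary and independent of the signs. The Sobolev embedding in $Y$ and the orthogonality of the centered signs give
\[
\E\norm{A_J}_{C^1}^2\leq\frac{C\delta^2}{h^4}\int_J\!\int_J\Pb\bigl(|\zeta^I_t-\zeta^I_{t'}|\leq Ch\bigr)\,dt\,dt'.
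\]
Given $\omega$, the coordinates of an increment of $\zeta^I$ over a time $t\leq1/\gamma$ are independent Gaussians. The contribution of the initial momentum shows that the $j$-th has standard deviation at least $c|\sin(\widetilde\omega_jt)|$, where $\widetilde\omega_j^2=\omega_j^2-\gamma^2/4$. For $t\leq1$ the probability is thus at most $\min(1,Ch/t)$. For $t\geq1$, the law of $\widetilde\omega_jt$ modulo $\pi$ has a bounded density, and the probability is at most $(Cnh)^k$. Consequently
\[
\E\,a_J^2\leq Cn^k\frac{\delta^2}{h^4}\bigl(h|J|+h^k|J|^2\bigr)\leq Cn^k\beta^2\frac{|J|}{t_1}.
\]
In the last generation $a_J^2\leq C\delta^2h^{-3}|J|\leq C\beta^2|J|/t_1$ holds deterministically. Summing over generations, $\E S(I)\leq Cn^{k+1}\beta^2|I|/t_1$.

\paragraph{Summation over intervals.}
Call $I$ \emph{good} if $C_1n\sqrt{S(I)}\leq1$, and \emph{bad} otherwise. On a good interval the cutoff is inactive, by Lemma~\ref{lem:young}. The component $(z,p_z)$ of $X-X^I$ is then at most $Ch^2\cdot C_1n\sqrt{S(I)}\leq Ch^2$.

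Intervals of the last generation are good for small $\gamma$, so each block is partitioned into its maximal good intervals. If the block itself is bad, the number of pieces is at most twice the number of its bad dyadic subintervals. By Markov's inequality, the latter has mean at most $Cn^{k+4}\beta^2$. The errors made on the successive pieces are propagated by the bounded matrices $\e^{tM}$, which do not mix the oscillators, and they add up. Hence
\[
\E\sup_{t\leq\Lambda/\gamma}|z_t-\bar z_t|\leq C\lceil\Lambda h^{-2}\rceil h^2\bigl(n^{(k+3)/2}\beta+n^{k+4}\beta^2\bigr)\xrightarrow[\gamma\to0]{}0.\qedhere
\]
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{AAMN} D. Albritton, S. Armstrong, J.-C. Mourrat, and M. Novack. Variational methods for the kinetic Fokker--Planck equation. \emph{Anal. PDE} 17, 2024.
\bibitem{Bak} N. S. Bakhvalov. On the approximate calculation of multiple integrals (1959). English translation in \emph{J. Complexity} 31, 2015.
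\bibitem{review} N. Blassel et al. Mathematical analysis and numerical methods for the computation of transport coefficients in molecular dynamics. arXiv:2605.10507, 2026.
\bibitem{CLW} Y. Cao, J. Lu, and L. Wang. Complexity of randomized algorithms for underdamped Langevin dynamics. \emph{Commun. Math. Sci.} 19, 2021.
\bibitem{CG} R. Catellier and M. Gubinelli. Averaging along irregular curves and regularisation of ODEs. \emph{Stochastic Process. Appl.} 126, 2016.
\bibitem{CAPD} G. Cs\'anyi, T. Albaret, M. C. Payne, and A. De Vita. ``Learn on the fly'': a hybrid classical and quantum-mechanical molecular dynamics simulation. \emph{Phys. Rev. Lett.} 93, 2004.
\bibitem{DMS} J. Dolbeault, C. Mouhot, and C. Schmeiser. Hypocoercivity for linear kinetic equations conserving mass. \emph{Trans. Amer. Math. Soc.} 367, 2015.
\bibitem{FP} A. Fannjiang and G. Papanicolaou. Convection enhanced diffusion for periodic flows. \emph{SIAM J. Appl. Math.} 54, 1994.
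\bibitem{HP} M. Hairer and G. A. Pavliotis. From ballistic to diffusive behavior in periodic potentials. \emph{J. Stat. Phys.} 131, 2008.
\bibitem{Hei} S. Heinrich. The randomized information complexity of elliptic PDE. \emph{J. Complexity} 22, 2006.
\bibitem{HM} S. Heinrich and B. Milla. The randomized complexity of initial value problems. \emph{J. Complexity} 24, 2008.
\bibitem{HN} B. Helffer and F. Nier. \emph{Hypoelliptic Estimates and Spectral Theory for Fokker--Planck Operators and Witten Laplacians}. Lecture Notes in Mathematics 1862, Springer, 2005.
\bibitem{MWLP} P. Monmarch\'e, J. Weisman, L. Lagard\`ere, and J.-P. Piquemal. Velocity jump processes: an alternative to multi-timestep methods for faster and accurate molecular dynamics simulations. \emph{J. Chem. Phys.} 153, 2020.
\bibitem{Mou} J.-C. Mourrat. Efficient methods for the estimation of homogenized coefficients. \emph{Found. Comput. Math.} 19, 2019.
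\bibitem{PSSV} G. A. Pavliotis, R. Spacek, G. Stoltz, and U. Vaes. Neural network approaches for variance reduction in fluctuation formulas. arXiv:2410.00278, 2024.
\bibitem{PSV} G. A. Pavliotis, G. Stoltz, and U. Vaes. Mobility estimation for Langevin dynamics using control variates. \emph{Multiscale Model. Simul.} 21, 2023.
\bibitem{TBM} M. Tuckerman, B. J. Berne, and G. J. Martyna. Reversible multiple time scale molecular dynamics. \emph{J. Chem. Phys.} 97, 1992.
\end{thebibliography}

\end{document}
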